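# Bayesian Selection of the Width of a Multioutput Rectifier Network: Consistency of the Leave-One-Out Expected Utility Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Bayesian leave-one-out logarithmic score is known to be inconsistent for the choice among nested regular models. It is shown here to be consistent for the number of hidden units of a multioutput rectifier (ReLU) network with one hidden layer. The input dimension is fixed and at least two, the prior is fixed, and the inputs are Gaussian or fill a smooth convex domain. Each redundant unit lowers the total score by an asymptotically deterministic amount, which is computed. With bounded inputs and Gaussian weight priors, the score is consistent even when the marginal likelihood selects too wide a network with probability tending to one. The proof shows that the posterior of a redundant unit spreads over a diverging number of small caps at the edge of the data, none of which dominates.**

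***Index Terms*— Feedforward neural network, Bayesian model selection, expected utility criterion, cross-validation, consistency, singular model.**

## I. Introduction

Two Bayesian principles compete for the choice of the size of a feedforward network. The first maximizes the marginal likelihood, or evidence [9]. The second maximizes an expected predictive utility, estimated by withholding each observation in turn [2], [5]. Vila, Wagner and Neveu [14] and Rossi and Vila [11] developed the second principle for neural networks. The stated aim in [11] was to remedy the inconsistency of classic cross-validation and its preference for large models. That paper studies approximations of the predictive density and reports favorable experiments. It does not establish that the criterion finds the right network.

The available theory suggests that it should not. In regular models leave-one-out cross-validation is equivalent to AIC [13] and is inconsistent [12]. Its Bayesian form has the same defect [6], [7]. A model with $m$ superfluous parameters loses an amount of total score distributed in the limit as $m-\chi^2_m/2$, which is negative with positive probability. The usual remedies are to withhold almost all the data [12] or to use the evidence. Milder data splits are known to suffice when a candidate converges at a nonparametric rate [17].

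Networks with redundant units are not regular, and their likelihood ratio can diverge [4]. For analytic singular models, Watanabe [15] proved that the rescaled cross-validation error converges in law to a functional of a Gaussian process. He also proved that its sum with the rescaled generalization error tends to twice the learning coefficient. This does not give consistent selection, and it does not cover rectifiers. For these, Nagayasu and Watanabe [10] used inactive units to bound the free energy from above.

The present paper proves that the exact leave-one-out criterion, with no added penalty, selects the true width of a rectifier network with probability tending to one. The random quantity $m-\chi^2_m/2$ is replaced by a positive deterministic one. The same analysis shows that the evidence can fail under the same prior, so that the usual roles of the two principles are reversed.

Several ideas are borrowed. The role of inactive units comes from [10], and an integration by parts below parallels the identity of [15]. Truncated second moments are standard in signal detection [8]. The posterior of a redundant unit behaves like a random energy model at its critical temperature [3], [1]. Boundary caps also govern the approximation problem studied in [16].

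Section II sets the framework and Section III states the main theorem. Section IV separates the redundant units from the necessary ones. Section V treats the many modes of a redundant unit. Section VI gives two examples. Appendix I collects three elementary tools, and Appendix II contains the proofs.

## II. Multioutput rectifier network framework

The model of width $H$ is

$$
M_H:\quad y=f(x,\theta)+\varepsilon,\qquad f(x,\theta)=a_0+\sum_{j=1}^H a_j\,(w_j\cdot x+b_j)_+ , \tag{1}
$$

with $x\in\mathbb R^l$, $y\in\mathbb R^d$ and $\varepsilon\sim\mathcal N_d(0,\Lambda^{-1})$ independent of $x$. The weights $\theta$ and the precision matrix $\Lambda$ are unknown. The data set $Z_n$ consists of $n$ i.i.d. pairs $(x_i,y_i)$.

Let $\mathcal H$ denote the following assumptions.

**H1.** The data follow (1) with a function $f_0$ of width $H_0\ge0$. Its units have nonzero $a_j$ and $w_j$. Their hyperplanes $\{w_j\cdot x+b_j=0\}$ are distinct and meet the interior of the support of $x$.

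**H2.** Under the prior $\Pi_H$, the bias $a_0$, the matrix $\Lambda$ and the $H$ units are independent, with laws that do not depend on $H$ or $n$. The bias is Gaussian and $\Lambda$ is Wishart. Each unit $(a,w,b)$ has law $\pi$, under which $a\sim\mathcal N_d(0,\Gamma)$ is independent of $(w,b)$.

**H3.** One has $l\ge2$, and one of three cases holds.

- **(G)** The input is Gaussian, and $(w,b)$ is centered Gaussian.
- **(B)** The input has a continuous positive density on a convex body $\mathcal X$ whose boundary is $C^2$ with positive principal curvatures. The pair $(w,b)$ is centered Gaussian.
- **(C)** As in (B), but $(w,b)$ is conditioned on its hyperplane meeting $\mathcal X$.

All Gaussian and Wishart laws are nondegenerate. By changes of coordinates that preserve $\mathcal H$, we take the true precision to be $I$, and $x\sim\mathcal N_l(0,I)$ in case (G).

Further notation:

- $\lambda=\log n$ and $\gamma=2/(l+5)\le 2/7$.
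- $\varepsilon_i=y_i-f_0(x_i)$.
- For a function $g$: $\|g\|^2=\mathrm E|g(x)|^2$, $|g|_n^2=\sum_i|g(x_i)|^2$ and $\langle\varepsilon,g\rangle=\sum_i\varepsilon_i\cdot g(x_i)$.
- $c,C$ are positive constants, independent of $n$, which may change from line to line. The signs $\lesssim$ and $\asymp$ hide such constants. Inequalities are meant for large $n$.
- "w.h.p." means with probability tending to one.

## III. The expected utility criterion and its consistency

Let $Z_{n-1}(i)$ be the data set without its $i$th pair. Criterion (6) of [11], with all points withheld in turn, is

$$
U_H=\frac1n\sum_{i=1}^n\log p\big(y_i\mid M_H,x_i,Z_{n-1}(i)\big), \tag{2}
$$

where $p$ is the exact posterior predictive density under $\Pi_H$.

**Theorem 1.** *Assume $\mathcal H$. If $H<H_0$, then $U_{H_0}-U_H\ge c$ w.h.p. If $H>H_0$, then*

$$
n\,(U_{H_0}-U_H)=(H-H_0)\,\Delta_n\,(1+o_P(1)), \tag{3}
$$

*where, for a constant $c_*>0$,*

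$$
\Delta_n=\begin{cases} l/\log n & \text{in case (G)},\\ c_*\,(\log n/n)^{2/(l+5)} & \text{in case (B)},\\ 4/(l+5) & \text{in case (C)}.\end{cases}
$$

*Hence, over any finite set of widths containing $H_0$, the maximizer of $U_H$ equals $H_0$ with probability tending to one.*

In case (B), let $\pi_0>0$ be the prior probability that a unit vanishes on $\mathcal X$.

**Corollary 1.** *In case (B), for $H>H_0$, the Bayes factor of $M_H$ against $M_{H_0}$ tends in probability to $\binom H{H_0}\pi_0^{H-H_0}$. If $(H_0+1)\pi_0>1$ and the finitely many candidates include $H_0$ and $H_0+1$, then w.h.p. the evidence selects too wide a network while (2) selects the true one.*

## IV. Leave-one-out marginal likelihoods: reduction to the redundant units

Fix $H>H_0$ and put $k=H-H_0$.

### A. A vector form of the criterion

Let $\ell_i$ be the likelihood ratio of $(\theta,\Lambda)$ to the truth at observation $i$. Put

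$$
L=\prod_i\ell_i,\qquad e_i=\ell_i^{-1}-1,\qquad \mathbf L=(L,L/\ell_1,\dots,L/\ell_n),\qquad \mathbf B_H=\int\mathbf L\,d\Pi_H .
$$

For $X=(X_0,\dots,X_n)$, let $\nabla X=(X_i-X_0)_{1\le i\le n}$ and

$$
\|X\|_*=|X_0|+\Big|\sum_i\nabla X_i\Big|+2|\nabla X|,\qquad \Phi(X)=\sum_{i=1}^n\log\frac{X_i}{X_0},
$$

where $|\cdot|$ is the Euclidean norm and $\Phi$ is defined for positive $X$. Products and quotients of vectors are taken coordinatewise. The $i$th predictive density in (2), divided by the true density, is $B_{H,0}/B_{H,i}$. Therefore

$$
n(U_{H_0}-U_H)=\Phi(\mathbf B_H)-\Phi(\mathbf B_{H_0})=\Phi(\mathbf B_H/\mathbf B_{H_0}). \tag{4}
$$

We write $L(h)$, $e(h)$, $\mathbf L(h)$ for the regression function $f_0+h$ with precision $I$. Thus $\log L(h)=\langle\varepsilon,h\rangle-|h|_n^2/2$. The *strength* of $h$ is $s=s(h)=\sqrt n\,\|h\|$.

### B. Dead units and rim units

Let $M=\lambda^A$, where the constant $A\ge3$ is chosen in the proof of Theorem 2. Define the following scales.

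| | Case (G) | Cases (B), (C) |
|---|---|---|
| $T$ | $(2\lambda+l\log\lambda)^{1/2}$ | $1$ |
| $\tau_n$ | $T-(2\log(n/M))^{1/2}$ | $(M/n)^\gamma$ |
| $N$ | $\lambda^{(l-1)/2}$ | $n^{\gamma(l-1)/2}$ |

Put $z=\sqrt{2\log N}$. Since $l\ge2$, we have $N\to\infty$, $\lambda\le N^C$ and $z^CN^{-c}\to0$. The symbol $z^{O(1)}$ denotes a quantity between $z^{-C}$ and $z^C$. In case (G), let $\mathcal X$ be the centered ball of radius $T$, which contains all the $x_i$ w.h.p.

Write $w=ru$ with $|u|=1$, $b=-rt$ and $\beta=rT$. A unit then computes

$$
h(x)=a\,r\,(u\cdot x-t)_+ .
$$

Its *depth* is $\tau=\max_{x\in\mathcal X}u\cdot x-t$. The unit is *dead* if $\tau\le0$. It belongs to the *rim* $\mathcal R$ if

$$
0<\tau\le\tau_n,\qquad |a|\le z^2,\qquad \beta\le z^2 .
$$

It is *quiet* if it is dead or in the rim, and $\mathcal Q$ is the set of quiet units. Let $\psi(a)=d-a'\Gamma^{-1}a$.

**Lemma 1.** *There are deterministic sequences $\nu_n,\kappa_n$ with $\kappa_n/\nu_n\sim\Delta_n$, where $\nu_n\asymp\lambda^{-l/2}$ in (G), $\nu_n=\pi_0$ in (B) and $\nu_n\asymp(\lambda/n)^\gamma$ in (C), and an angle $\vartheta$ with $\vartheta^{l-1}=z^{O(1)}/N$, such that the following hold for each fixed $K$.*

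*(a) Rim units satisfy $\sup_{\mathcal X}|h|\le N^{-c}$. Call two rim units* near *if their directions $u$ make an angle at most $\vartheta$. Units that are not near have disjoint supports in $\mathcal X$.*

*(b) $\pi(\mathcal R)\le\kappa_nz^C$, and $\pi(\mathcal R,\,u\in V)\le\kappa_nz^C/N$ for every spherical ball $V$ of radius $2\vartheta$.*

*(c) $\int_{\mathcal R}(1+|a|^2)\,1\{s\in J\}\,d\pi\lesssim\kappa_n|J|/z$ for all intervals $J\subset[z/2,Kz]$.*

*(d) $\pi(\mathrm{dead})+\pi(\mathcal R,\,s\le z)\sim\nu_n$ and $\int_{\mathcal R}\psi\,1\{s\le z\}\,d\pi\sim\kappa_n$.*

*(e) There is $\mathcal R^\circ\subset\mathcal R$ with $\pi(\mathcal R\setminus\mathcal R^\circ)\le\kappa_nz^{-10}$ such that, if $h\in\mathcal R^\circ$, $z/2\le s(h)\le Kz$ and $V$ as in (b) contains the direction of $h$, then*

$$
\pi\{h'\in\mathcal R:\ u'\in V,\ s(h'-h)\le1/2\}\ge\kappa_nz^{-C}/N .
$$

### C. Factorization of the marginal likelihoods

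Let $q=H_0(d+l)+d+d(d+1)/2$ and

$$
\Omega_H(\delta)=\{|\theta|_\infty\le\lambda,\ \|f-f_0\|\le\delta,\ |\Lambda-I|\le\delta\}.
$$

**Lemma 2.** *There is $C_0$, independent of $A$, such that with $\delta_n=\lambda^{C_0}/\sqrt n$,*

$$
\int_{\Omega_H(\delta_n)^c}\|\mathbf L\|_*\,d\Pi_H=O_P(e^{-c\lambda^2}).
$$

*The same holds for the width $H_0$.*

**Lemma 3.** *(a) Let $\delta=\lambda^{C_1}/\sqrt n$ with $C_1$ fixed. The set $\Omega_{H_0}(\delta)$ has prior mass $\lesssim\delta^q$, and on it $|f(x)-f_0(x)|\lesssim\delta(1+|x|)$.*

*(b) Every point of $\Omega_H(\delta_n)$ has at most $k$ quiet units. Those with fewer than $k$ have prior mass*

$$
\lesssim\lambda^CM^{-1/21}\,n^{-q/2}\,\nu_n^{k-1}\kappa_n ,
$$

*where the exponent $C$ is independent of $A$.*

**Theorem 2.** *Let $\mathbf R=\int_{\mathcal Q^k}\mathbf L(h_1+\dots+h_k)\,d\pi^{\otimes k}$. For $A$ large enough,*

$$
\Big\|\mathbf B_H/\mathbf B_{H_0}-\tbinom Hk\mathbf R\Big\|_*=o_P(\nu_n^{k-1}\kappa_n).
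$$

## V. The multi-modality of a redundant unit

Up to powers of $z$, the rim contains $N$ disjoint caps, which carry independent noise. Noise can therefore imitate a unit of strength up to about $z$. The first lemma gives expansions valid on the whole rim.

**Lemma 4.** *W.h.p., uniformly over sums $h$ of at most $k+1$ rim units,*

$$
|\langle\varepsilon,h\rangle|\le Cz|h|_n,\qquad |h|_n^2=s^2+O(N^{-c})(1+s^2), \tag{5}
$$

$$
\max_i|e_i|\le N^{-c},\qquad |e|^2\lesssim1+s^2,\qquad \sum_ie_i=|h|_n^2-\langle\varepsilon,h\rangle+O(N^{-c})(1+s^2). \tag{6}
$$

By (5), $L\le N^C$, and we can fix $K\ge2$ so that $(1+s^2/z^2)L\le1/N$ whenever $s>Kz$. With $L^*=L+1/N$, this gives

$$
(1+s^2/z^2)\,L\lesssim L^*. \tag{7}
$$

The next lemma is a law of large numbers. After integration, the likelihood acts as the indicator of $\{s\le z\}$.

**Lemma 5.** *For $\chi=1$ and for $\chi=\psi$,*

$$
\int_{\mathcal R}\chi L\,d\pi=\int_{\mathcal R}\chi\,1\{s\le z\}\,d\pi+o_P(\kappa_n).
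$$

The last lemma says that no cap dominates, at a rate sufficient to offset squared strengths of order $z^2$.

**Lemma 6.** $\displaystyle\iint_{\mathrm{near}}L^*(h)L^*(h')\,d\pi\,d\pi=o_P(\kappa_n^2/z^2)$.

**Theorem 3.** *Let $\mathbf S=\int_{\mathcal Q}\mathbf L(h)\,d\pi$. Then*

$$
S_0=\nu_n(1+o_P(1)),\qquad \sum_i\nabla S_i=\kappa_n(1+o_P(1)),\qquad |\nabla S|=o_P(\kappa_n),
$$

*and $\|\mathbf R-\mathbf S^k\|_*=o_P(\nu_n^{k-1}\kappa_n)$.*

*Remark.* The sum $\sum_i\nabla S_i$ has expectation exactly zero. It is positive with probability tending to one, and rare samples restore the mean. A calculation of expected scores would therefore not reveal Theorem 1.

## VI. Case studies

### A. Gaussian inputs

Each redundant unit costs asymptotically $l/\log n$ in total score. The cost does not depend on the number of outputs, the noise covariance, the input covariance, the prior variances or the true network.

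### B. Inputs on a disc

Let $x$ be uniform on the unit disc and let $(w,b)$ be standard normal. A unit is dead when $b\le-|w|$, so $\pi_0=(1-2^{-1/2})/2\approx0.146$. Take $H_0=12$ and candidate widths $1,\dots,20$. The sequence $\binom H{12}\pi_0^{H-12}$ is largest at $H=14$. W.h.p. the evidence therefore selects 14 units and criterion (2) selects 12.

If the prior is conditioned as in (C), there are no dead units. The criterion remains consistent, and each redundant unit costs $4/7$ in the limit.

## VII. Conclusion

Under $\mathcal H$, the leave-one-out expected utility criterion identifies the width of a rectifier network. The fluctuations that defeat it in regular models are averaged out over the many positions open to a redundant unit.

The result concerns the exact criterion under a fixed prior. It does not cover the data-dependent prior of [11], which squares the likelihood, or the plug-in approximation used there. It is asymptotic and gives no finite-sample error probability. In cases (G) and (B) the margin $\Delta_n$ tends to zero, so a numerical evaluation of (2) must be correspondingly accurate. No claim is made for scalar inputs, polyhedral domains, sigmoidal units or deeper networks.

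## Appendix I. Preliminaries

**Proposition 1.** *(i) $\|XY\|_*\le\|X\|_*\|Y\|_*$, and $\Phi(XY)=\Phi(X)+\Phi(Y)$ for positive vectors.*

*(ii) If $X_i\ge X_0/2>0$ for all $i$, then $\|1/X\|_*\lesssim\|X\|_*^2/X_0^3$.*

*(iii) If $\|X\|_*\le1/4$, then $|\Phi(1+X)|\lesssim\|X\|_*$.*

*Proof.* For (i), use $\nabla(XY)=X_0\nabla Y+Y_0\nabla X+\nabla X\,\nabla Y$ and the Cauchy–Schwarz inequality. For (ii), use $(1+v)^{-1}-1=-v+v^2/(1+v)$. For (iii), use $\log(1+v)=v+O(v^2)$. ∎

**Proposition 2.** *If $|\Lambda-I|\le1/2$, then $\mathrm E\|\mathbf L\|_*\lesssim1+n\|f-f_0\|^2+n|\Lambda-I|^2$.*

*Proof.* The left side is the expectation of $1+|\sum e_i|+2|e|$ when the data are drawn from $(\theta,\Lambda)$. Write $e_i=v_i^2+2v_i$ with $v_i=\ell_i^{-1/2}-1$. Under that law the $v_i$ are i.i.d., and $\mathrm Ev_i^2=-2\mathrm Ev_i=\mathfrak h$, the squared Hellinger distance to the truth. The expectation is thus $\lesssim1+n\mathfrak h$. Finally, $\mathfrak h$ is at most the Kullback–Leibler divergence. ∎

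**Proposition 3.** *Fix at most $m$ design points, $m\ge2$. With probability at least $1-m^{-2}$, every scalar network $g$ of a given width satisfies*

$$
\Big|\sum\varepsilon_i\,g(x_i)\Big|\le C\sqrt{\log m}\,\Big(\sum g(x_i)^2\Big)^{1/2},
$$

*the sums being over those points.*

*Proof.* Half-spaces have finite VC dimension, so there are at most $m^C$ activation patterns. For each pattern, $(g(x_i))_i$ lies in a fixed linear space of bounded dimension. Bound the Gaussian projection on each space and take a union bound. ∎

## Appendix II. Proofs

### A. Proof of Lemma 1

Let $p_a,p_v$ be the prior densities of $a$ and $(w,b)$. In the coordinates $(a,u,\beta,\tau)$, the density of $\pi$ is

$$
p_a(a)\,p_v(\beta u/T,-\beta t/T)\,\beta^l\,T^{-l-1}. \tag{8}
$$

Put $g=(u\cdot x-t)_+$ and $P=\mathrm P(u\cdot x>t)$, so that $\partial_\tau^2\|g\|^2=2P$. Since $\psi p_a=\operatorname{div}(a\,p_a)$ and $2\gamma<1$, integration by parts gives

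$$
\mathrm E\psi=0,\qquad \mathrm E[\psi\log|a|]=-1,\qquad \mathrm E[\psi|a|^{-2\gamma}]=2\gamma\,\mathrm E|a|^{-2\gamma}. \tag{9}
$$

*Bounded inputs.* A cap of depth $\tau$ lies within $O(\sqrt\tau)$ of the boundary point $x_u$ with outer normal $u$. Comparison with the osculating paraboloid shows that $P/\tau^{(l+1)/2}$ tends, uniformly in $u$, to a positive continuous function as $\tau\to0$. Hence

$$
\|g\|^2\sim c(u)\,\tau^{1/\gamma},\qquad \partial_\tau\log\|g\|\asymp1/\tau .
$$

For fixed $(a,u,\beta)$, the set $\{0<\tau\le\tau_n,\ s\le z\}$ has length

$$
(1+o(1))\min\Big\{\tau_n,\ \big(z^2/(n\,c(u)|a|^2\beta^2)\big)^\gamma\Big\}.
$$

As $M/z^2\to\infty$, dominated convergence gives $\pi(\mathcal R,s\le z)\sim c_1(z^2/n)^\gamma$ with $c_1>0$. By (9), inserting $\psi$ multiplies this by $2\gamma$. Thus (d) holds with $\kappa_n=2\gamma c_1(z^2/n)^\gamma$, and with $\nu_n=\pi_0$ in (B) and $\nu_n=c_1(z^2/n)^\gamma$ in (C).

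The condition $s\in J$ confines $\tau$ to a length $\lesssim(z^2/n)^\gamma(|a|\beta)^{-2\gamma}|J|/z$. This gives (c).

*Gaussian inputs.* Here $\tau_n\asymp z^2/T$. On the rim, the Mills ratio expansion gives

$$
\|g\|^2\asymp T^{-3}e^{-t^2/2},\qquad P\asymp T^2\|g\|^2,\qquad \partial_\tau\log\|g\|=\tfrac T2(1+O(N^{-c})).
$$

Put $\sigma=\log(\sqrt n\|g\|/T)$, so that $s=|a|\beta e^\sigma$. The range of $\sigma$ is an interval $(\sigma_-,\sigma_+]$ with $-\sigma_-\asymp\sigma_+\asymp z^2$. By (8), the density of $(a,u,\beta,\sigma)$ on $\mathcal R$ is

$$
(1+O(N^{-c}))\,2T^{-l-2}\,p_a(a)\,p_v(0,-\beta)\,\beta^l .
$$

Let $c_2=\iint p_v(0,-\beta)\beta^l\,d\beta\,du$ and $\kappa_n=2c_2T^{-l-2}$. Then (c) follows at once.

Unless $|a|\beta\le N^{-c}$, which contributes negligibly, the set $\{s\le z\}$ has $\sigma$-length $\log z-\sigma_--\log\beta-\log|a|$. The truncations at $z^2$ are negligible too. By (9), only the last term survives integration against $\psi$, and the integral is $\sim\kappa_n$.

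Dead units have mass

$$
\int_T^\infty t^{-l-1}\iint p_v(\beta u/t,-\beta)\,\beta^l\,d\beta\,du\,dt\sim c_2T^{-l}/l=:\nu_n ,
$$

while $\pi(\mathcal R)\lesssim\kappa_nz^2=o(\nu_n)$. This proves (d), with $\kappa_n/\nu_n=2l/T^2\sim l/\lambda$.

*Both cases.* Take $\vartheta=C\sqrt{\tau_n/T}$. Part (a) follows from $\sup_{\mathcal X}|h|\le z^4\tau_n/T$ and the size of the caps, since the outer normal is a Lipschitz function of the boundary point. On $\mathcal R$, the density (8) divided by $\kappa_n/\tau_n$ lies between

$$
z^{-C}\beta^le^{-C(|a|^2+\beta^2)}\quad\text{and}\quad z^Ce^{-c(|a|^2+\beta^2)}.
$$

This gives (b). Define $\mathcal R^\circ$ by $z^{-C_2}\le|a|,\beta\le C_2\sqrt{\log z}$. For large $C_2$, its complement in $\mathcal R$ has the mass required in (e).

Let $h\in\mathcal R^\circ$ have $s\asymp z$. With bounded inputs this forces $\tau=\tau_nz^{O(1)}$. We have $\|\partial_\tau g\|=\sqrt P$. At fixed $\tau$, the derivative of $g$ in $u$ along a unit tangent vector $v$ is $v\cdot(x-x_u)1\{u\cdot x>t\}$. Its norm is $\lesssim\sqrt{\tau P}$ for bounded inputs and equals $\sqrt P$ for Gaussian inputs. In both cases

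$$
\|\partial_\tau g\|\le z^C\|g\|/\tau_n,\qquad \|\partial_ug\|\le z^C\|g\|/\vartheta .
$$

For $C'$ large, change $a$ and $\beta$ by at most $z^{-C'}$, decrease $\tau$ by at most $\tau_nz^{-C'}$, and move $u$ inside $V$ by at most $\vartheta z^{-C'}$. The new unit $h'$ is in $\mathcal R$ and satisfies $s(h'-h)\le1/2$. The lower bound on the density gives (e). ∎

### B. Proof of Lemma 2

Put $g=f-f_0$ and $g_i=g(x_i)$. Apply Proposition 3 to the networks $v\cdot g$, $v\in\mathbb R^d$. W.h.p., for all $\theta$,

$$
\sum(\varepsilon_i-g_i)(\varepsilon_i-g_i)'\succeq\sum\varepsilon_i\varepsilon_i'-C\lambda I+\tfrac12\sum g_ig_i' .
$$

Also $|\sum\varepsilon_i\varepsilon_i'-nI|\le\sqrt{n\lambda}$ w.h.p., and $\operatorname{tr}(\Lambda-I)-\log\det\Lambda\gtrsim\min(|\Lambda-I|^2,|\Lambda-I|)$. Hence, for all $(\theta,\Lambda)$ and any fixed width,

$$
\log L\le C\lambda-cn\min(|\Lambda-I|^2,1)-\tfrac14\sum g_i'\Lambda g_i . \tag{10}
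$$

By a union bound and $\max|\varepsilon_i|\lesssim\sqrt\lambda$, this holds simultaneously for the $n$ samples with one point removed.

For $|\theta|_\infty\le\lambda$ and $|x|\le\lambda$ we have $|g|\le\lambda^C$, and larger $x$ contribute negligibly to $\|g\|$. Bernstein's inequality on an $n^{-2}$-net gives, w.h.p. and uniformly, $\sum|g_i|^2\ge n\|g\|^2/2-\lambda^C$, with or without one point removed. For $C_0$ large, every coordinate of $\mathbf L$ is then at most $e^{-\lambda^2}$ on $\Omega_H(\delta_n)^c\cap\{|\theta|_\infty\le\lambda\}$.

The set $\{|\theta|_\infty>\lambda\}$ has prior mass at most $e^{-c\lambda^2}$, and each coordinate of $\mathbf L$ has mean one. Markov's inequality concludes. ∎

### C. Proof of Lemma 3

Write each unit as $\alpha(v\cdot\tilde x)_+$, where $\tilde x=(x,1)$ and $|v|=1$. Let $v_m^0$ and $P_m$ be the vector and the hyperplane of the $m$th true unit. Fix a closed ball $K_m$ centered on $P_m$, interior to the input support and missing the other true hyperplanes. Put $\rho_0=n^{-3/10}$.

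*Step 1: matching.* We claim that if $\|f-f_0\|\le\delta$, then for each $m$ some unit has $|\alpha|\ge c_0$ and $\min|v\mp v_m^0|\le\rho_0$.

Consider segments of half-length $\rho=\rho_0/\lambda$, normal to $P_m$ and centered on a fixed disc of $P_m$ inside $K_m$. If $\min|v\mp v_m^0|>\rho_0$, the affine function $v\cdot\tilde x$ has supremum norm $\gtrsim\rho_0$ on that disc. Its zero set then meets a fraction $O(\rho/\rho_0)$ of the segments. So all such units are affine on at least half of the segments.

If every other unit had $|\alpha|<c_0$, their sum would be $Hc_0$-Lipschitz. For small $c_0$ it could not cancel the change of slope of $f_0$ at the center of a segment. This would give $\|f-f_0\|^2\gtrsim\rho^3\gg\delta^2$, a contradiction.

Choose one such *matched* unit for each $m$. These units are distinct and are not quiet, which proves the first assertion of (b).

*Step 2: stability.* Let $f,f'$ each consist of a bias and $H_0$ matched units, with $\|f-f'\|\le2\delta$. Fix two small balls in $K_m$, one on each side of $P_m$. Both functions are affine on each ball, so their coefficients there differ by $O(\delta)$.

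The two affine pieces of $f$ differ by $\alpha(\bar v\cdot\tilde x)$, where $\bar v=\pm v$ is oriented like $v_m^0$. Since $|\alpha|\ge c_0$, it follows that $|\alpha-\alpha'|+|\bar v-\bar v'|\lesssim\delta$ for each $m$.

By $y_+=(|y|+y)/2$, the difference $f-f'$ is then $O(\delta|\tilde x|)$ plus an affine function, whose norm must be $O(\delta)$. Hence $|f-f'|\lesssim\delta|\tilde x|$. If the orientations agree, the biases also differ by $O(\delta)$.

The prior density of $(\alpha,v)$ is bounded on $|\alpha|\ge c_0$. Fix the labels and orientations of the matched units, for which there are finitely many choices, and fix the other $k$ units. The conditional prior probability of the corresponding part of $\Omega_H(\delta)$ is then $\lesssim\delta^q$. With $k=0$ this proves (a).

*Step 3: constraints on the other units.* Now let $\delta=\delta_n$. Let $\mathcal A$ be the set of $x$ with $|x|\le\lambda$ at distance more than $\lambda^2\rho_0$ from every $P_m$. On $\mathcal A$, each matched unit is active exactly on one side of its true hyperplane. Let $V_0$ be the span of the constants and of the affine functions multiplied by the indicators of these $H_0$ sides.

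Number the unmatched units $1,\dots,k$, with a non-quiet one first. Let $g_j=(u_j\cdot x-t_j)_+$. Let $D_j$ be the distance from $g_j$ to $V_0+\operatorname{span}(g_1,\dots,g_{j-1})$, in $L^2$ of the input law restricted to $\mathcal A$.

The conditional probability of Step 2 vanishes unless the first coordinate of $\sum_ja_jr_jg_j-f_0$ is within $\delta$ of $V_0$. This confines the first coordinate of $a_k$ to an interval of length $2\delta/(r_kD_k)$. Given $a_k$, it similarly confines that of $a_{k-1}$, and so on. The $j$th constraint does not involve $a_1,\dots,a_{j-1}$. Its conditional probability is at most

$$
F_j=\min\Big(1,\frac{C\delta}{r_jD_j}\Big)\le\lambda^C\max(1,r_j^{-1})\min\Big(1,\frac1{\sqrt nD_j}\Big).
$$

After integration over $r$, the measure $\max(1,r^{-1})\,d\pi$ has a bounded density in $(u,t)$.

*Step 4: an integral in $t$.* Fix $u$, the earlier units, and an interval $J$ of values of $t$, of length $\zeta$. Consider a box whose extent along $u$ is the concentric triple of $J$ and whose cross-section is a cube of side $R\ge\zeta$. Suppose that it lies in $\{|x|\le\lambda\}$ and that the input density on it is at least $p$.

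For $\rho\le\zeta$, call a point *free* if it is farther than $\rho+\lambda^2\rho_0$ from all true and earlier hyperplanes. The points that are not free fill a fraction $\lesssim(\rho+\lambda^2\rho_0)/\zeta$ of the box. Outside a set of $t\in J$ of length $\lesssim\rho+\lambda^2\rho_0$, half of the cross-section at $t$ is therefore free.

On the segment of half-length $\rho$ and direction $u$ centered at such a free point, $g_j$ has its kink while every function in the span is affine. So $D_j^2\gtrsim pR^{l-1}\rho^3$ for these $t$. The bound on the exceptional length is trivial when $\rho>\zeta$. Integrating over level sets gives

$$
\int_J\min\Big(1,\frac1{\sqrt nD_j}\Big)dt\lesssim(npR^{l-1})^{-1/3}+\lambda^2\rho_0 . \tag{11}
$$

Let $\tau'=t-\min_{\mathcal X}u\cdot x$ and $\tau_*=\min(\tau,\tau')$. Call a unit *central* if $\tau_*>\tau_n$.

With bounded inputs, a ball of fixed radius rolls inside $\mathcal X$. We can thus take $\zeta\asymp\tau_*$, $R\asymp\sqrt{\tau_*}$ and $p\asymp1$. Summing (11) over dyadic values of $\tau_*>\tau_n$ gives $\lesssim n^{-\gamma}M^{\gamma-1/3}+\lambda^3\rho_0$. With Gaussian inputs, take $\zeta=1/\lambda$, $R=1$ and $p\asymp M/n$, which gives $\lesssim\lambda^CM^{-1/3}$. As $\gamma\le2/7<3/10$, in all cases

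$$
\int_{\rm central}F_j\,d\pi\lesssim\lambda^C\kappa_nM^{-1/21},\qquad \int F_j\,d\pi\lesssim\lambda^C\nu_n , \tag{12}
$$

uniformly in the earlier units. The second bound is trivial in (G) and (B). In (C) it follows from the same sum with $M=1$, together with $\pi(\tau_*\le n^{-\gamma})\lesssim n^{-\gamma}$.

*Step 5: conclusion.* Integrate units $k,k-1,\dots,2$ in turn by the second bound in (12). The non-quiet first unit is of one of three kinds.

- It is central. The first bound in (12) applies.
- It has $|a|>z^2$ or $\beta>z^2$, and $0<\tau\le\tau_n$. By (8), this has probability $\lesssim e^{-cz^4}$.
- It has $\tau'\le\tau_n$. Then $g_1=u\cdot x-t$ on the small balls of Step 2, or on any fixed interior ball if $H_0=0$. An element of $V_0$ equal to a single affine function on all these balls is constant, because its jump across each $P_m$ must vanish. By compactness in $u$, $D_1\ge c$. Since $\mathrm E\,r^{-1}<\infty$ for $l\ge2$, the contribution is $\lesssim\delta_n$.

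The last two contributions are $o(\kappa_n/M)$. Multiplying by $\delta_n^q$ proves (b). No exponent of $\lambda$ above depends on $A$. ∎

### D. Proof of Theorem 2

*The true model.* Perturb the true $(\alpha,v)$, $a_0$ and $\Lambda$ by at most $n^{-1/2}$. This gives a set of prior mass $\gtrsim n^{-q/2}$ on which $\mathrm E|\log L|=O(1)$. By Jensen's inequality, $B_{H_0,0}\ge n^{-q/2}/\lambda$ w.h.p.

By Lemma 3(a), w.h.p. $\ell_i=1+o(1)$ uniformly in $i$ and on $\Omega_{H_0}(\delta_n)$. With Lemma 2, this gives $B_{H_0,i}\ge B_{H_0,0}/2$ for all $i$. Proposition 2, Lemma 3(a) and Proposition 1(ii) then give, w.h.p.,

$$
\|\mathbf B_{H_0}\|_*\le\lambda^Cn^{-q/2},\qquad \|1/\mathbf B_{H_0}\|_*\le\lambda^Cn^{q/2}, \tag{13}
$$

with $C$ independent of $A$.

*Fewer than $k$ quiet units.* By Proposition 2, Lemma 3(b) and (13), this part of $\Omega_H(\delta_n)$ contributes $O_P(\lambda^CM^{-1/21}\nu_n^{k-1}\kappa_n)$ in norm to $\mathbf B_H/\mathbf B_{H_0}$. The exponent $C$ is independent of $A$. We fix $A>21C$, so the contribution is negligible.

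*Exactly $k$ quiet units.* The rest of $\Omega_H(\delta_n)$ consists of $\binom Hk$ disjoint copies of the set $G$ on which the last $k$ units are quiet. A quiet unit with weights at most $\lambda$ has $\|h\|\lesssim\lambda^2\sqrt{M/n}$. Hence, for some $\delta'=\lambda^C/\sqrt n\ge\delta_n$,

$$
G=G'\cap\Omega_H(\delta_n),\qquad G'=\Omega_{H_0}(\delta')\times\mathcal Q^k .
$$

By Lemma 2 we may integrate over $G'$ instead of $G$.

At a point of $G'$, let $\omega=(\theta,\Lambda)$ be the first component and let $h$ be the sum of the quiet units. With $h_i=h(x_i)$,

$$
\log\ell_i=\log\ell_i(\omega)+\log\ell_i(h)+\xi_i,
$$

$$
\xi_i=\big(\Lambda(y_i-f(x_i,\theta))-\varepsilon_i\big)\cdot h_i-\tfrac12h_i'(\Lambda-I)h_i .
$$

By Lemmas 1(a) and 3(a), w.h.p. $|\xi_i|\le\lambda^Cn^{-1/2}|h_i|$ uniformly.

In case (G), w.h.p. at most $\lambda^C$ inputs have $|x_i|>T-\tau_n$, so $\sum|h_i|\le\lambda^C$. With bounded inputs, each cap of depth $\tau_n$ lies in one of polynomially many caps of depth $2\tau_n$. By Chernoff's bound, w.h.p. each of these contains $\lesssim n\tau_n^{(l+1)/2}$ inputs. Thus $\sum|h_i|\lesssim z^4M/\tau_n\le\lambda^Cn^{2/7}$.

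In all cases $\sum|\xi_i|\le n^{-1/5}$. Therefore

$$
\mathbf L=\mathbf L(\omega)\,\mathbf L(h)\,(1+Y),\qquad \|Y\|_*\lesssim n^{-1/5},
$$

with $Y=0$ if all $k$ units are dead. The other tuples in $\mathcal Q^k$ have mass at most $z^C\nu_n^{k-1}\kappa_n$. Their dead units vanish on the sample, and their rim units have strength at most $\lambda^C$. By Proposition 2 and Lemma 3(a), the term containing $Y$ integrates to

$$
O_P\big(n^{-1/5}\lambda^Cn^{-q/2}\nu_n^{k-1}\kappa_n\big)
$$

in norm. The main term integrates to $\mathbf B_{H_0}\mathbf R$, up to $O_P(e^{-c\lambda^2})$. Divide by $\mathbf B_{H_0}$ and use (13). ∎

### E. Proof of Lemma 4

W.h.p. at most $N^C$ inputs can activate a rim unit, and the corresponding errors satisfy $|\varepsilon_i|\le Cz$. Proposition 3 gives the first part of (5).

By Lemma 1(a), $|h|^2\le b:=N^{-c}$ on $\mathcal X$. Let $W$ be $|h(x)|^21_{\mathcal X}$ or $(\varepsilon\cdot h(x))^21_{\mathcal X}$. The two variables have the same mean, and

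$$
\mathrm EW^m\le C^mm!\,b^{m-1}\|h\|^2 .
$$

Moreover $n\mathrm EW=s^2+O(N^{-c})$. Indeed, in case (G) the region $|x|>T$ contributes $\lesssim z^8T^{-2}$ to $s^2$. Bernstein's inequality gives

$$
\mathrm P\Big(\Big|\sum_iW_i-n\mathrm EW\Big|>b^{1/4}(1+s^2)\Big)\le2\exp(-c\,b^{-1/2}).
$$

Apply this on a net in the coordinates $(a,u,\beta,\tau)$, of mesh a large negative power of $N$ and of cardinality $N^C$. At most $N^C$ inputs are involved, both in the sample and in expectation, so the bound extends to all $h$.

This proves the second part of (5), and the same estimate for $\sum(\varepsilon_i\cdot h_i)^2$. Now (6) follows from

$$
e_i=-\varepsilon_i\cdot h_i+\tfrac12|h_i|^2+\tfrac12(\varepsilon_i\cdot h_i)^2+O(z^3|h_i|^3).\qquad∎
$$

### F. Proof of Lemma 5

In this proof and the next, condition on a design that lies in $\mathcal X$ and satisfies the second part of (5). Let $\mathrm P_h$ be the law under which the $\varepsilon_i$ are independent $\mathcal N_d(h(x_i),I)$. Then $\mathrm E[L(h)F]=\mathrm E_hF$, and under $\mathrm P_h$,

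$$
\log L(h)\sim\mathcal N\big(|h|_n^2/2,\ |h|_n^2\big). \tag{14}
$$

On $\mathcal R$ we have $|\chi|\lesssim z^4$. Fix $0<\eta<1/2$ and distinguish three ranges of strength.

*Strong units, $s>(1+\eta)z$.* Those with $s>Kz$ are negligible because $L\le1/N$ there. Those outside $\mathcal R^\circ$ are negligible by Markov's inequality.

Among the others, choose a maximal family $\mathcal F$ whose members differ pairwise by strength more than 1. By Lemma 1(b) and (e), $|\mathcal F|\le Nz^C$. The event

$$
\mathcal E=\{\langle\varepsilon,h'\rangle\le(1+\eta/2)\,z\,|h'|_n\ \text{ for all }h'\in\mathcal F\}
$$

therefore has probability tending to one.

Each remaining $h$ has some $h'\in\mathcal F$ with $|h-h'|_n\le2$. Under $\mathrm P_h$, the variable $\langle\varepsilon,h'\rangle/|h'|_n$ is normal with variance one and mean at least $(1+\eta)z-5$. Thus $\mathrm E[L(h)1_{\mathcal E}]=\mathrm P_h(\mathcal E)\le N^{-c_\eta}$ with $c_\eta>0$. Strong units contribute $o_P(\kappa_n)$.

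*Intermediate units, $|s-z|\le\eta z$.* By Lemma 1(c), their contributions to both sides have expected absolute value $\lesssim\eta\kappa_n$.

*Weak units, $s<(1-\eta)z$.* Put $\tilde L=L\,1\{L\le N^{1-\eta}\}$. By (14),

$$
\mathrm E(L-\tilde L)=1-\mathrm E\tilde L\le N^{-c_\eta}.
$$

The variables $\tilde L(h)$ and $\tilde L(h')$ are independent unless the units are near. For near units, their covariance is at most $N^{1-\eta}$ in absolute value. By Lemma 1(b),

$$
\operatorname{Var}\int_{\rm weak}\chi\tilde L\,d\pi\le\kappa_n^2z^CN^{-\eta}.
$$

So $\int_{\rm weak}\chi L\,d\pi=\int_{\rm weak}\chi\,d\pi+o_P(\kappa_n)$.

Let $n\to\infty$ and then $\eta\to0$. ∎

### G. Proof of Lemma 6

By Lemma 1(b) and $\mathrm EL=1$, it suffices to prove the statement with $L$ in place of $L^*$.

Take a maximal $\vartheta$-separated set of directions, and let $V_j$ be the balls of radius $2\vartheta$ around its points. The directions of any near pair lie in a common $V_j$, and each direction lies in a bounded number of the $V_j$. Put

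$$
X_j=\kappa_n^{-1}\int_{\mathcal R,\ u\in V_j}L\,d\pi .
$$

We must show that $\sum X_j^2=o_P(z^{-2})$.

We have $\mathrm EX_j\le z^{C_3}/N$ and $\mathrm E\sum X_j\le z^{C_3}$ for some $C_3$. Let $D=C_3+3$ and $J=[z^{-D},z^D]$. W.h.p. no $X_j$ exceeds $z^D$. Those below $z^{-D}$ contribute $O_P(z^{-3})$ to $\sum X_j^2$. The others contribute at most $W^2$, where $W=\sum X_j1\{X_j\in J\}$. It is thus enough to prove

$$
W=O_P(z^{-2}\log z). \tag{15}
$$

In the factor $X_j$ of each term of $W$, the units outside $\mathcal R^\circ$ or with $s>Kz$ contribute $O_P(z^{-10})$ in total. The rest of $W$ has expectation

$$
\kappa_n^{-1}\sum_j\int_{\mathcal R^\circ,\ u\in V_j,\ s\le Kz}\mathrm P_h(X_j\in J)\,d\pi(h). \tag{16}
$$

We compare $X_j$ with $L(h)/N$ under $\mathrm P_h$. Since $\mathrm E_h[X_j/L(h)]=\mathrm EX_j$, we have $X_j\le z^CL(h)/N$ except with probability $z^{-D}$.

If $s\ge z/2$ there is also a reverse bound. For $h'$ in the set of Lemma 1(e), $|h'-h|_n\le1$ and

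$$
\log\frac{L(h')}{L(h)}=\langle\varepsilon-h,\,h'-h\rangle-\tfrac12|h'-h|_n^2 .
$$

The average of this over that set is at least $-1/2$ plus a centered normal variable of variance at most one. By Jensen's inequality, $X_j\ge z^{-C}L(h)/N$ except with probability $z^{-D}$.

The exceptional events contribute $O(z^{-3})$ to (16). If $s<z/2$, the first bound shows that $X_j\in J$ requires $\log L(h)\ge z^2/2-C\log z$. By (14) this has probability at most $N^{-c}$.

If $z/2\le s\le Kz$, the two bounds show that $X_j\in J$ requires $|\log L(h)-z^2/2|\le C\log z$. By (14) and (5), this has probability

$$
\lesssim\frac{\log z}{z}\,e^{-c(s-z)^2}.
$$

Sum over unit intervals of $s$, each of mass $\lesssim\kappa_n/z$ by Lemma 1(c). Then (16) is $\lesssim z^{-2}\log z$, which proves (15). ∎

### H. Proof of Theorem 3

W.h.p. all dead units have $\mathbf L=(1,\dots,1)$. The estimate of $S_0$ is then Lemma 5 with $\chi=1$, combined with Lemma 1(d).

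Next, $\nabla S_i=\int_{\mathcal R}Le_i\,d\pi$. By (6), (7) and $\int_{\mathcal R}L^*d\pi=O_P(\kappa_nz^C)$,

$$
\sum_i\nabla S_i=\int_{\mathcal R}L\,\big(|h|_n^2-\langle\varepsilon,h\rangle\big)\,d\pi+o_P(\kappa_n).
$$

Since $h$ is linear in $a$, the integrand equals $-a\cdot\partial_aL$. Integrate by parts over $|a|\le z^2$. The boundary term is at most $N^Ce^{-cz^4}=o(\kappa_n)$. Lemmas 5 and 1(d) give

$$
\sum_i\nabla S_i=\int_{\mathcal R}\psi L\,d\pi+o_P(\kappa_n)=\kappa_n(1+o_P(1)).
$$

The vectors $e(h)$ and $e(h')$ are orthogonal unless $h$ and $h'$ are near. By (6), (7) and Lemma 6,

$$
|\nabla S|^2\lesssim z^2\iint_{\rm near}L^*(h)L^*(h')\,d\pi\,d\pi=o_P(\kappa_n^2).
$$

Finally, $\mathbf L(\sum h_j)=\prod\mathbf L(h_j)$ for every tuple in $\mathcal Q^k$ without a near pair. It remains to bound both sides on the other tuples, which exist only for $k\ge2$. Their mass is at most $z^C\kappa_n^2\nu_n^{k-2}/N$.

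By Lemma 4 and (7), $\|\mathbf L(\sum h_j)\|_*\lesssim z^2L^*(\sum h_j)$. Since $\mathrm EL^*\le2$ and $\kappa_n\lesssim\nu_n$, this side integrates to $o_P(\nu_n^{k-1}\kappa_n)$.

For the other side,

$$
\prod_j(1+e_i(h_j))-1=\sum_je_i(h_j)+O\Big(\sum_je_i(h_j)^2\Big).
$$

Lemma 4 and (7) then give

$$
\Big\|\prod_j\mathbf L(h_j)\Big\|_*\lesssim\Big(z^2+\sum_js(h_j)^2\Big)\prod_jL(h_j)\lesssim z^2\prod_jL^*(h_j).
$$

Use Lemma 6 for a near pair, and $\int_{\mathcal Q}L^*d\pi=O_P(\nu_n)$ for each remaining unit. The integral is $o_P(\kappa_n^2\nu_n^{k-2})$, hence $o_P(\nu_n^{k-1}\kappa_n)$. ∎

### I. Proof of Theorem 1 and Corollary 1

*Widths $H>H_0$.* By Theorem 3, $\|\mathbf S\|_*=O_P(\nu_n)$ and w.h.p. $S_i\ge S_0/2$ for all $i$. Proposition 1(ii) gives $\|1/\mathbf S\|_*=O_P(1/\nu_n)$. Theorems 2 and 3 now yield

$$
\mathbf B_H/\mathbf B_{H_0}=\binom Hk\,\mathbf S^k\,(1+Y),\qquad \|Y\|_*=o_P(\kappa_n/\nu_n). \tag{17}
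$$

Moreover, since $\kappa_n/\nu_n$ is bounded,

$$
\Phi(\mathbf S)=\frac{\sum_i\nabla S_i}{S_0}+O\Big(\frac{|\nabla S|^2}{S_0^2}\Big)=\frac{\kappa_n}{\nu_n}(1+o_P(1)).
$$

By (4) and Proposition 1, $n(U_{H_0}-U_H)=k\,\Phi(\mathbf S)+o_P(\kappa_n/\nu_n)$. This is (3).

*Widths $H<H_0$.* Given $(v_1,\dots,v_H)$, some true hyperplane differs from all the corresponding hyperplanes. So there is a closed interior ball, centered on it, that misses these $H$ hyperplanes and the other true ones. The same ball serves for neighboring tuples. By compactness of the product of spheres, finitely many balls serve for all networks of width $H$.

On the ball that serves it, $f$ is affine and $f_0$ is not. The law of large numbers for the least squares affine fit on each ball gives $\inf_\theta|f-f_0|_n^2\ge cn$ w.h.p. By (10), $\sup\log L\le-cn$.

The ratio $B_{H,i}/B_{H,0}$ is the posterior mean of $1/\ell_i$. Jensen's inequality therefore gives $\Phi(\mathbf B_H)\ge-\sup\log L\ge cn$. By (13), $\Phi(\mathbf B_{H_0})\le\|\mathbf B_{H_0}\|_*/B_{H_0,0}\le\lambda^C$ w.h.p. Then (4), which holds for all widths, gives $U_{H_0}-U_H\ge c$. This completes the proof of Theorem 1.

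*The evidence.* The Bayes factor is the zeroth coordinate of (17), and $\nu_n=\pi_0$ in case (B). For $H<H_0$, the bounds above show that it tends to zero. Corollary 1 follows. ∎
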